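# The Zeta Function of a Periodic-Finite-Type Shift: A Shorter Formula and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manada and Kashyap expressed the zeta function of a periodic-finite-type shift (PFT) of period $T$ as a product of about $2^T/T$ determinants. For a PFT whose forbidden words in standard form have length $\ell\ge2$, we give a formula with at most $\rho_\ell^T$ determinants and $\rho_\ell^Te^{O(\sqrt T)}$ powers of binomials, where $\rho_2=1$, $\rho_3=1.618\ldots$, and $\rho_\ell<2$ for all $\ell$. For fixed $\ell$, this is best possible in the worst case, up to the constant multiplying $\sqrt T$. Indeed, over a suitable alphabet, one fixed forbidden set produces $\rho_\ell^Te^{\Omega(\sqrt T)}$ distinct zeros and poles. A second formula gives, for any fixed forbidden set, the first $n$ coefficients of the zeta function in time polynomial in $n$ and $\log T$. When the alphabet and forbidden set are part of the input, and $n$ and $T$ are in unary, counting periodic sequences takes polynomial time for $\ell=2$ and is #P-hard for each $\ell\ge3$.

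## I. Introduction

Many constraints used in data storage are shifts of finite type (SFT's), in which finitely many words are excluded everywhere. Moision and Siegel [16], [3] introduced *periodic-finite-type shifts* (PFT's) to describe constraints in which a word is excluded only at certain positions modulo a period $T$. Every PFT is sofic. It can be put in a *standard form*, in which one set of words of a common length $\ell$ is excluded at one residue class of positions.

The zeta function of a shift records how many periodic sequences of each period it contains. For an SFT it is the reciprocal of one determinant [5]. For a sofic shift it is an alternating product of determinants [15], [11, Theorem 6.4.8]. The closest earlier work is that of Manada and Kashyap, who treated a special family of PFT's in [13] and gave a formula for all PFT's in [12, Theorem III.10]; see also the journal version [14]. Their formula has a factor for each nonzero binary necklace of length $T$. It therefore involves about $2^T/T$ determinants, of matrices built on the words of length $\ell$. We know of no shorter general formula, and of no earlier lower bound.

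In this paper we determine how short such a formula can be when $\ell$ is fixed. Let $\rho_\ell\in[1,2)$ be the positive solution of
$$\rho^{-1}+\rho^{-2}+\cdots+\rho^{-(\ell-1)}=1 .$$
Our formula (Theorem III.5) has at most $\rho_\ell^T$ determinants, and its other factors are $\rho_\ell^Te^{O(\sqrt T)}$ powers of binomials. For $\ell=2$, a single determinant remains, whatever the period. The matrices are built from the forbidden words as given, without conversion to standard form, and their order is at most one more than the total length of those words.

We then show that, for every $\ell$ and $T$, there is a PFT for which the factors of Theorem III.5 are nonconstant and share no zeros or poles (Theorem IV.2). Moreover, for every $\ell$, a single forbidden set over a suitable alphabet gives $\rho_\ell^Te^{\Omega(\sqrt T)}$ distinct zeros and poles as $T\to\infty$. For $\ell\ge3$, the exponential rate $\rho_\ell$ is attained over every alphabet with at least three symbols (Theorem IV.5). We do not determine the best rate for the binary alphabet.

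Individual coefficients can be much easier to obtain than the whole function. For a fixed forbidden set, Theorem V.1 removes the sum over necklaces altogether and gives a polynomial-time algorithm. Theorem V.2 shows that, when the alphabet and forbidden set vary, the problem becomes #P-hard at $\ell=3$.

Section II fixes notation, and Section III derives the product formula. The lower bounds are in Section IV, and Section V deals with the coefficients.

## II. Basic Background

We use the terminology of [11]. Let $\Sigma$ be an alphabet of size $q$, and let $\mathcal F=(\mathcal F^{(0)},\ldots,\mathcal F^{(T-1)})$ be a list of finite sets of nonempty words, called *forbidden words*. A sequence $\mathbf x\in\Sigma^{\mathbb Z}$ is *clean at* $i$ if, for every $j$, no word of $\mathcal F^{(j)}$ occurs in $\mathbf x$ starting at $i+j$. The PFT $\mathcal X=\mathcal X_{\{\mathcal F,T\}}$ consists of the sequences that are clean throughout some residue class modulo $T$.

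Fix an integer $\ell\ge2$ such that $j+|f|\le\ell$ whenever $f\in\mathcal F^{(j)}$. We call $\ell$ a *span* of $\mathcal F$, and write
$$k=\ell-1,\qquad \rho=\rho_\ell .$$
Whether $\mathbf x$ is clean at $i$ depends only on the *window* $x_i\ldots x_{i+k}$. The words of $\Sigma^\ell$ for which it is clean are called *allowed*. If $F\subseteq\Sigma^\ell$ is the set of the remaining words, then $(F,\emptyset,\ldots,\emptyset)$ is a standard form of $\mathcal X$, and we write $\mathcal X=\mathcal X(F,T)$.

Let $P_n(\mathcal X)$ be the set of $\mathbf x\in\mathcal X$ with $x_{i+n}=x_i$ for all $i$. The zeta function is
$$\zeta_{\mathcal X}(t)=\exp\Big(\sum_{n\ge1}\frac{|P_n(\mathcal X)|}{n}t^n\Big).$$
We denote by $Z(\mathcal X)$ the number of distinct points of $\mathbb C$ at which this rational function has a zero or a pole.

**Remark II.1.** If $\zeta_{\mathcal X}(t)=\prod_i\det(I-t^{L_i}C_i)^{e_i}$, where the $L_i\ge1$ and $e_i$ are integers and $C_i$ is a complex matrix of order $s_i$, then $\sum_iL_is_i\ge Z(\mathcal X)$. We call $\sum_iL_is_i$ the *size* of the formula. Thus a lower bound on $Z(\mathcal X)$ applies to all formulas of this kind.

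We will use the identity
$$\det(I-tM)=\exp\Big(-\sum_{m\ge1}\frac{\operatorname{tr}(M^m)}{m}t^m\Big).\tag{1}$$
We will also use the linear independence of the sequences $(\theta^m)_{m\ge1}$ for distinct nonzero $\theta\in\mathbb C$.

For a binary word $z=z_0\ldots z_{n-1}$, let $w(z)$ be its number of 1's, and let $z^\infty=(z_i)_{i\in\mathbb Z}$ be its periodic extension. A *necklace* is a class of words under cyclic rotation. It is *primitive* if its words are not proper powers. We represent a necklace by any one of its words. Finally, let
$$\tau(z)=\big|\{\mathbf x\in\Sigma^{\mathbb Z}:\ \mathbf x\text{ has period }|z|\text{ and is clean at every }i\text{ with }z_i=1\}\big| .$$
This number does not change when $z$ is rotated.

## III. A Shorter Formula for the Zeta Function

Our starting point is the inclusion-exclusion count of Manada and Kashyap [12, Proposition III.4 and Lemma III.8]. We include a short proof in the present notation.

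**Lemma III.1.** *If $d=\gcd(n,T)$ and $m=n/d$, then*
$$|P_n(\mathcal X)|=\sum_{z\in\{0,1\}^d\setminus\{0^d\}}(-1)^{w(z)-1}\tau(z^m)=q^n-\sum_{z\in\{0,1\}^d}(-1)^{w(z)}\tau(z^m).$$

*Proof:* If $\mathbf x$ has period $n$, the set of positions at which it is clean is invariant under translation by $n$. This set therefore contains $r+T\mathbb Z$ iff it contains $r+d\mathbb Z$. Apply inclusion-exclusion to these $d$ conditions, and note that $\tau(0^n)=q^n$. ∎

To compute $\tau$, we use the pattern-matching automaton of Aho and Corasick [1]. Let $Q$ consist of the empty word and all proper prefixes of forbidden words, and put $s=|Q|$. For $v\in Q$ and $c\in\Sigma$, let $\delta(v,c)$ be the longest suffix of $vc$ in $Q$. For a set $E$ of forbidden words, define a $Q\times Q$ matrix by
$$M(E)_{v,v'}=\big|\{c\in\Sigma:\ \delta(v,c)=v'\text{ and no suffix of }vc\text{ is in }E\}\big| .$$
Given a binary word $u$, extended periodically, set
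$$E_i=\bigcup_j\{f\in\mathcal F^{(j)}:u_{i-j-|f|+1}=1\},\qquad M_u=M(E_0)M(E_1)\cdots M(E_{|u|-1}).$$

**Lemma III.2.** *For all $m\ge1$, we have $\operatorname{tr}(M_u^m)=\tau(u^m)$.*

*Proof:* Since $Q$ is closed under taking prefixes, reading a word $y$ from the state $v$ leads to the longest suffix of $vy$ in $Q$. This does not depend on $v$ when $|y|\ge\ell$. So, for $\mathbf x$ of period $n=m|u|$, there is exactly one state sequence of period $n$ with $v_{i+1}=\delta(v_i,x_i)$. In it, $v_i$ is the longest suffix of $\ldots x_{i-2}x_{i-1}$ in $Q$.

A forbidden word ends at position $i$ of $\mathbf x$ iff it is a suffix of $v_ix_i$. Hence the trace counts the $\mathbf x$ of period $n$ in which, for every $i$, no word of $E_i$ ends at $i$. These are the sequences counted by $\tau(u^m)$. ∎

Only this trace property of $M_u$ matters in the formula below, so any other matrix having it may be used instead.

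The saving comes from the fact that a long run of 0's in $z$ separates the constraints on its two sides. Call $z$ *split* if $z^\infty$ contains $0^k$, and *linked* otherwise. A *block* is either the word $0$, or a word that begins with 1 and contains $0^k$ as a suffix and nowhere else. For a block $b$, let
$$a(b)=\big|\{y\in\Sigma^{|b|}:\ y_i\ldots y_{i+k}\text{ is allowed whenever }b_i=1\}\big| .$$
The blocks form a circular code. Such codes are a standard tool for zeta functions [10], and grouping overlapping windows is the idea behind the cluster method [8].

For a nonempty finite multiset $\nu$ of blocks, with multiplicities $\nu_b$, put
$$|\nu|=\sum_b\nu_b|b|,\qquad w(\nu)=\sum_b\nu_bw(b),\qquad a(\nu)=\prod_ba(b)^{\nu_b}.$$
Write $h\mid\nu$ if $h$ divides every $\nu_b$, and let $\nu/h$ then have multiplicities $\nu_b/h$. By Witt's formula [17], the number of primitive necklaces over the alphabet of blocks that use each $b$ exactly $\nu_b$ times is
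$$W(\nu)=\frac1\kappa\sum_{e\mid\nu}\mu(e)\frac{(\kappa/e)!}{\prod_b(\nu_b/e)!},\qquad \kappa=\sum_b\nu_b,$$
where $\mu$ is the Möbius function.

**Lemma III.3.** *Concatenation is a bijection from necklaces of blocks to split binary necklaces, under which primitive necklaces correspond to primitive necklaces. If the blocks of a split word $z$ form the multiset $\nu$, called its content, then*
$$\tau(z^m)=a(\nu)^m\qquad(m\ge1).$$
*In particular, $a(b)=\operatorname{tr}(M_b)$ for every block $b$.*

*Proof:* Cut $z^\infty$ immediately after every occurrence of $0^k$. If the symbol following a cut is 0, another cut follows it. If it is 1, the next cut comes at the end of the first later occurrence of $0^k$. So every piece is a block. Conversely, in a bi-infinite concatenation of blocks, the occurrences of $0^k$ end exactly at the ends of the blocks. Since a translation preserving $z^\infty$ also preserves its cuts, the first assertion follows.

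Now rotate $z$ so that it begins at a cut. A nonzero block ends in $0^k$, so every window starting at a 1 lies within one block. The parts of $\mathbf x$ lying over the different blocks of $z^m$ can thus be chosen independently. ∎

Let $\Delta_T$ be the set of primitive linked necklaces whose length divides $T$. Let $\Pi_T$ be the set of multisets $\nu$ of blocks with $|\nu|=T$ and $w(\nu)>0$. These sets will index our factors.

To count them, let $V_j$ be the number of compositions of $j$ into parts of size at most $k$. Thus $V_0=1$, $V_j=0$ for $j<0$, and $V_j=V_{j-1}+\cdots+V_{j-k}$ for $j\ge1$. Induction gives
$$\rho^{j-k}\le V_j\le\rho^j\qquad(j\ge0).\tag{2}$$
Let $p(T)$ be the number of partitions of $T$. Recall that $\log p(T)\sim\pi\sqrt{2T/3}$ [2, Chapter 14].

**Lemma III.4.** *There are $V_{n-\ell}$ nonzero blocks of length $n$. Moreover,*
$$|\Delta_T|\le\rho^T,\qquad \sum_{u\in\Delta_T}|u|\le k\rho^T,\qquad |\Pi_T|<p(T)\rho^T .$$

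*Proof:* A nonzero block is a concatenation of words from $\{1,10,\ldots,10^{k-1}\}$, followed by $10^k$. This gives the first statement.

Likewise, exactly $V_T$ linked words of length $T$ begin with 1. Every linked word is a rotation of one of these by fewer than $k$ places. Now $|\Delta_T|$ is the number of linked necklaces of length $T$, and $\sum_{u\in\Delta_T}|u|$ is the number of linked words of length $T$. So the first two bounds follow from (2).

Let $K_n\le\rho^n$ be the number of all blocks of length $n$. Then $(|\Pi_T|+1)\rho^{-T}$ is the coefficient of $y^T$ in
$$\prod_{n\ge1}\big(1-(y/\rho)^n\big)^{-K_n}=\exp\Big(\sum_{n,j\ge1}K_n\rho^{-nj}\,\frac{y^{nj}}j\Big).$$
Since $K_n\rho^{-nj}\le1$, this coefficient is at most the coefficient of $y^T$ in $\prod_n(1-y^n)^{-1}$, which is $p(T)$. ∎

One more piece of notation is needed. Let $\xi$ be a binary word or a multiset of blocks whose length $L=|\xi|$ divides $T$, and put $\varepsilon=(-1)^{w(\xi)}$. For a square matrix $M$, define
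$$\phi(\xi,M)=\begin{cases}\det(I-t^LM)^{\varepsilon}&\text{if }T/L\text{ is odd},\\ \det(I-\varepsilon t^LM)&\text{if }T/L\text{ is even}.\end{cases}$$
A number is treated as a matrix of order one, in which case $\phi$ is a binomial or the reciprocal of a binomial.

**Theorem III.5.** *Let $\mathcal X=\mathcal X_{\{\mathcal F,T\}}$ be a PFT, with $\mathcal F$ not necessarily in standard form, and let $\ell\ge2$ be a span of $\mathcal F$. Then*
$$\zeta_{\mathcal X}(t)=\prod_{u\in\Delta_T}\phi(u,M_u)\ \prod_{\nu\in\Pi_T}R_\nu(t),\tag{3}$$
*where*
$$R_\nu(t)=\prod_{h\mid\nu}\phi\big(\nu/h,\ a(\nu/h)\big)^{W(\nu/h)} .$$
*The first product in (3) has at most $\rho_\ell^T$ determinants, each of order $s$. The second has fewer than $p(T)\rho_\ell^T$ factors. Furthermore,*
$$Z(\mathcal X)\le\big((\ell-1)s+T\,p(T)\big)\rho_\ell^T .\tag{4}$$

*Proof:* In Lemma III.1, group the words $z$ according to their primitive necklace $u$. Put $L=|u|$ and $\varepsilon=(-1)^{w(u)}$. The necklace $u$ occurs iff $L\mid T$ and $n=Lm$ for some $m$. It then accounts for $L$ words $z$, each with
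$$(-1)^{w(z)}=\varepsilon^{d/L}=\varepsilon^{\gcd(m,T/L)}.$$
By Lemma III.2,
$$\log\zeta_{\mathcal X}(t)=-\sum_u\sum_{m\ge1}\varepsilon^{\gcd(m,T/L)}\,\frac{\operatorname{tr}(M_u^m)}{m}\,t^{Lm},\tag{5}$$
where $u$ runs over the nonzero primitive necklaces of length dividing $T$. The sign $\varepsilon^{\gcd(m,T/L)}$ equals $\varepsilon$ if $T/L$ is odd, and $\varepsilon^m$ if $T/L$ is even. So (1) gives $\zeta_{\mathcal X}=\prod_u\phi(u,M_u)$. Apart from the choice of matrices, this is the formula of [12] with its two products merged.

If $u$ is split with content $\nu'$, then $\phi(u,M_u)=\phi(\nu',a(\nu'))$ by Lemma III.3 and (1). By the same lemma, exactly $W(\nu')$ primitive necklaces have content $\nu'$. Each $\nu'$ with $w(\nu')>0$ and length dividing $T$ equals $\nu/h$ for a unique $\nu\in\Pi_T$ and $h\mid\nu$. This proves (3). The numbers of factors are bounded in Lemma III.4.

The definition of $\phi$ also shows where the zeros and poles lie:

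* a zero or pole $t$ of $R_\nu$ satisfies $t^{-T}=a(\nu)$;
* for a zero or pole $t$ of $\phi(u,M_u)$, the number $t^{-T}$ is an eigenvalue of $M_u^{T/|u|}$.

Thus $R_\nu$ has at most $T$ distinct zeros and poles. By its degree, $\phi(u,M_u)$ has at most $s|u|$. Lemma III.4 now gives (4). ∎

For a fixed $F\subseteq\Sigma^\ell$, formula (3) for $\mathcal X(F,T)$ therefore has size at most $\rho_\ell^Te^{O(\sqrt T)}$.

When $\ell=2$, we have $\Delta_T=\{1\}$, and the blocks are $0,10,110,\ldots$. So $\Pi_T$ may be identified with the partitions of $T$ other than $1+\cdots+1$. For $T=30$, the $35{,}792{,}567$ necklaces of [12] are replaced by one determinant and $5603$ factors $R_\nu$. As a small example, $F=\{11\}$ over $\{0,1\}$ has $a(0)=2$, $a(10)=3$ and $a(110)=5$, so
$$\zeta_{\mathcal X(F,3)}(t)=\frac{1-5t^3}{(1-t-t^2)(1-6t^3)} .$$

## IV. Optimality of the Formula

In this section, $\ell$ is fixed and all PFT's are in standard form. A *rule* is an alphabet together with a set of allowed words of length $\ell$, and $F$ is the complement of that set.

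The *product* of two rules has the product alphabet, and allows a word iff both of its coordinates are allowed. Their *sum* has the disjoint union of the alphabets, and allows just the allowed words of the two summands.

**Lemma IV.1.** *Under products of rules, $a(b)$ and $\tau(z)$ multiply. Under sums, $a(b)$ adds for every block $b$, and $\tau(z)$ adds for every linked word $z$.*

*Proof:* The statement on products is immediate, as is the case $b=0$. In a nonzero block, or in $z^\infty$ for a linked $z$, the windows starting at 1's cover all positions, and consecutive windows overlap. All the symbols must therefore come from one summand. ∎

The same overlap shows that every two adjacent positions lie in a common window starting at a 1. This lets us evaluate two kinds of rules.

*Path rules.* For $S\subseteq\{0,\ldots,n-\ell\}$, the rule $\mathrm{Path}(n,S)$ has alphabet $\{0,\ldots,n-1\}$, and allows the words $(i,i+1,\ldots,i+k)$ with $i\in S$. Here $\tau(z)=0$ for every linked $z$, and
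$$a(b)=\big|\{r:\ 0\le r\le n-|b|,\ r+\operatorname{supp}(b)\subseteq S\}\big|,\tag{6}$$
where $\operatorname{supp}(b)=\{i:b_i=1\}$.

*Graph rules.* Let $G$ be a directed graph with adjacency matrix $A_G$, and mark some edges that lie on no cycle. The alphabet is the vertex set. The allowed words are the walks with $\ell$ vertices whose first edge is unmarked. Then $\tau(z)=\operatorname{tr}(A_G^{|z|})$ for every linked $z$. Also, $a(b)$ counts the walks $y_0\ldots y_{|b|-1}$ in which $y_iy_{i+1}$ is unmarked whenever $b_i=1$.

Given a rule and a period $T$, a *linked value* is a nonzero eigenvalue of $M_z$ for some linked $z$ of length $T$. By Lemma III.2, the linked values are determined by the numbers $\tau(z^m)$.

We first show that the factors in (3) need not have anything in common. Our use of disjoint unions is modelled on the independence theorem for subgraph counts of Erdős, Lovász and Spencer [6].

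**Theorem IV.2.** *For every $\ell\ge2$ and $T\ge1$, there are an alphabet $\Sigma$ and a set $F\subseteq\Sigma^\ell$ for which the factors $\phi(u,M_u)$, $u\in\Delta_T$, and $R_\nu$, $\nu\in\Pi_T$, are nonconstant and have pairwise disjoint sets of zeros and poles.*

*Proof:* Choose distinct primes $p_i$, $i\in\mathbb Z/T\mathbb Z$. Begin with the rule whose symbols are the pairs $(i,c)$ with $1\le c\le p_i$. A word is allowed if its first coordinates increase by 1 modulo $T$ at each step, and its first symbol has $c=1$. For a linked $z$ of length $T$,
$$\tau(z^m)=\sum_{r\in\mathbb Z/T\mathbb Z}\Big(\prod_{0\le i<T,\ z_i=0}p_{i+r}\Big)^m .$$
So the nonzero eigenvalues of $M_z$ are these products of primes. Each of them determines the necklace of $z$.

For each block $b'$ of length at most $T$, add $y_{b'}$ copies of $\mathrm{Path}(|b'|,\operatorname{supp}(b'))$. This does not change $\tau$ on linked words. For $|b|\le T$, we now have
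$$a(b)=a_*(b)+\sum_{b'}y_{b'}a_{b'}(b),$$
where $a_*$ belongs to the initial rule and $a_{b'}$ to the path rule of $b'$.

By (6), $a_b(b)=1$. Also, $a_{b'}(b)=0$ unless $|b|<|b'|$, or $|b|=|b'|$ and $\operatorname{supp}(b)\subseteq\operatorname{supp}(b')$. If the blocks are ordered by length and then by number of 1's, the matrix $(a_{b'}(b))$ is triangular with unit diagonal. The affine map $(y_{b'})\mapsto(a(b))$ is therefore invertible.

The $a(\nu)$, $\nu\in\Pi_T$, are distinct nonconstant monomials in the $a(b)$. Hence they are distinct nonconstant polynomials in the $y_{b'}$. We can thus choose nonnegative integers $y_{b'}$ for which the $a(\nu)$ are distinct, nonzero, and different from all linked values. The two observations at the end of the proof of Theorem III.5 now give the disjointness.

Each $\phi(u,M_u)$ is nonconstant because $M_u$ has a nonzero eigenvalue. By (5), the coefficient of $t^T$ in $\log R_\nu$ is
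$$-(-1)^{w(\nu)}a(\nu)\sum_{h\mid\nu}W(\nu/h)/h .$$
This is nonzero, since any necklace with content $\nu$ is a power of a primitive necklace. ∎

If $\ell>T$, then $\Pi_T$ is empty, and (3) runs over the same necklaces as the formula of [12]. Theorem IV.2 shows that each of them can then contribute zeros or poles of its own. This is why a reduction must take $\ell$ into account.

The alphabet in Theorem IV.2 grows with $T$. To obtain lower bounds from one fixed rule, we need two more lemmas.

**Lemma IV.3.** *$Z(\mathcal X)$ is at least the number of positive integers $\theta$ such that*

1. *$\theta$ is not a linked value, and*
2. *the set $\{\nu\in\Pi_T:a(\nu)=\theta\}$ is nonempty, and $w(\nu)$ has constant parity on it.*

*Proof:* Write $\zeta_{\mathcal X}=\prod_\beta(1-\beta t)^{-e_\beta}$, with $Z(\mathcal X)$ distinct nonzero numbers $\beta$. Then $|P_{Tm}(\mathcal X)|=\sum_\beta e_\beta(\beta^T)^m$ for all $m\ge1$. Lemmas III.1–III.3, with $d=T$, give a second expansion of this sequence in powers. For $\theta$ as in the statement, the terms $\pm\theta^m$ in the second expansion all have the same sign, and there is at least one. By linear independence, $\theta=\beta^T$ for some $\beta$. ∎

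The next lemma is Chebyshev's classical argument on the prime factors of $y^2+1$, applied to an interval. See Everest and Harman [7] for its connection with primitive divisors.

**Lemma IV.4.** *Fix $C\ge1$. If $H$ is sufficiently large and $I\subseteq[1,CH]$ consists of $H$ consecutive integers, then $y^2+1$ has a prime factor greater than $2y$ for at least $H/3$ of the $y\in I$.*

*Proof:* We have $\sum_{y\in I}\log(y^2+1)\ge2\log H!=2H\log H-O(H)$. The prime 2 contributes at most $H\log2$ to this sum, and primes $p\equiv3\pmod4$ contribute nothing. For $p\equiv1\pmod4$, the congruence $y^2\equiv-1$ has two solutions modulo each power of $p$. Such a prime therefore contributes at most
$$\frac{2H\log p}{p-1}+2\log(C^2H^2+1).$$
There are $O(x/\log x)$ primes up to $x$, and $\sum_{p\le x,\ p\equiv1\,(4)}(\log p)/p=\frac12\log x+O(1)$ [2, Chapters 4 and 7]. So the primes $p\le2CH$ contribute at most $H\log H+O(H)$ in total.

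The primes $p>2CH$ must then contribute at least $H\log H-O(H)$. Each $y$ accounts for at most $2\log H+O(1)$ of this. Hence at least $(\frac12-o(1))H$ of the numbers $y^2+1$ have such a prime factor. ∎

**Theorem IV.5.** *In each of the following statements, $\Sigma$ and $F$ are independent of $T$.*

*(a) For $\ell=2$ and $|\Sigma|=4$, there is $F\subseteq\Sigma^2$ with $Z(\mathcal X(F,T))\ge p(T)-1$ for all $T$.*

*(b) For every $\ell\ge3$ and every $\Sigma$ with $|\Sigma|\ge3$, there is $F\subseteq\Sigma^\ell$ with $Z(\mathcal X(F,T))\ge\rho_\ell^{\,T-2\ell}$ for all $T\ge\ell$.*

*(c) For every $\ell\ge3$, with $|\Sigma|=3(\ell+1)^2+3$, there are $F\subseteq\Sigma^\ell$ and $c>0$ with $Z(\mathcal X(F,T))\ge\rho_\ell^Te^{c\sqrt T}$ for all sufficiently large $T$.*

*Proof:* Let $G_\alpha$ have vertices $1,\ldots,\alpha,*$, and all possible edges and loops except the edges from $*$ to $1,\ldots,\alpha$. Its nonzero eigenvalues are $\alpha$ and 1. So a graph rule on $G_\alpha$ has linked values $\alpha^T$ and 1.

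(a) Use $G_3$ with no marked edges. The unique block of length $n\ge1$ has $a(b)=(3^{n+1}-1)/2$. The first of these numbers is 4. By Zsigmondy's theorem [19], for each $n\ge2$, some prime divides $3^{n+1}-1$ but no $3^j-1$ with $1\le j\le n$. The numbers $a(b)$ are therefore multiplicatively independent, and the $a(\nu)$ are distinct. They exceed 1 and are prime to 3, so they are not linked values. Apply Lemma IV.3, with $|\Pi_T|=p(T)-1$.

(b) Use $G_\alpha$ with $\alpha=|\Sigma|-1\ge2$, and mark the edges from $1,\ldots,\alpha$ to $*$. Counting walks by the number of their vertices different from $*$ gives
$$a(b)=1+\sum_{i:\,b_i=0}\alpha^{i+1}.$$
Hence $a$ is injective on the blocks of any given length. As $\ell\ge3$, every nonzero block ends in $00$. So every block, including $0$, satisfies
$$1+\frac1\alpha\ \le\ \frac{a(b)}{\alpha^{|b|}}\ <\ \frac{\alpha}{\alpha-1}\ <\ \Big(1+\frac1\alpha\Big)^2 .$$
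If $|b|=T$, it follows that $a(b)$ exceeds both linked values, and is smaller than $a(\nu)$ for every $\nu\in\Pi_T$ with two or more blocks. Lemma IV.3 and (2) give $Z\ge V_{T-\ell}\ge\rho^{T-2\ell}$.

(c) We first find a rule whose values on blocks fill intervals of integers, and then apply $y\mapsto y^2+1$ to these values.

*Step 1: intervals.* Let $G$ have vertices $1,\ldots,k,\diamond,*$ and edges
$$1\to i\ \ (1\le i\le k),\qquad i\to i-1\ \ (2\le i\le k),\qquad 1\to\diamond,\qquad\diamond\to*,\qquad *\to* .$$
Mark only $\diamond\to*$. Call the resulting graph rule $\mathcal R$, and write $\lambda(b)$ for its value of $a(b)$.

A walk with $y_j=\diamond$ begins with a concatenation of runs $(i,i-1,\ldots,1)$ of total length $j$, and has only $*$'s after position $j$. There are $V_j$ choices for its beginning. So, for $|b|=n$,
$$\lambda(b)=c_n+\sum_{j:\,b_j=0}V_j,$$
where $c_n$ counts the walks with $n$ vertices that avoid $\diamond$. Every such walk can be extended, so $c_n$ is nondecreasing. Completing the last run shows that $c_n\le1+V_n+\cdots+V_{n+k-1}=O(\rho^n)$.

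Consider the binary words $b_0\ldots b_h$ with $b_0=b_h=1$ that avoid $0^k$. We claim that $\sum_{j:\,b_j=0}V_j$ takes each of the values $0,\ldots,V_h-1$ exactly once on these words. This is the numeration underlying Kautz's codes [9]. It is clear for $h=0$. For $h\ge1$, let the last 1 before position $h$ be at $h-i$, where $1\le i\le\min(k,h)$. By induction, the corresponding sums fill an interval of $V_{h-i}$ integers beginning at $V_{h-1}+\cdots+V_{h-i+1}$. These intervals partition $\{0,\ldots,V_h-1\}$, which proves the claim.

The final $0^k$ of a nonzero block of length $n$ contributes $V_n$ to $\lambda$. Taking $h=n-\ell$, we see that $\lambda$ maps the nonzero blocks of length $n\ge\ell$ bijectively onto
$$I_n=c_n+V_n+\{0,\ldots,V_{n-\ell}-1\}.$$
Since $k\ge2$, we have $V_{n+1}\ge V_n+V_{n-1}\ge V_n+V_{n-\ell}$. The intervals $I_n$ are thus disjoint, and $\lambda$ is injective on nonzero blocks. By (2), $|I_n|\to\infty$, and $I_n\subseteq[1,C|I_n|]$ for a constant $C$.

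*Step 2: excluding cancellation.* Let $\mathbf 1$ be the rule with one symbol and nothing forbidden. Let $\mathcal S$ be the rule with three symbols that allows exactly the words beginning with one specified symbol. We use the rule $(\mathcal R\times\mathcal R+\mathbf 1)\times\mathcal S$, which has $3(\ell+1)^2+3$ symbols. By Lemma IV.1,
$$a(b)=3^{|b|-w(b)}\big(\lambda(b)^2+1\big),$$
and, for linked $z$ of length $T$,
$$\tau(z^m)=3^{m(T-w(z))}\big((\operatorname{tr}A_G^{Tm})^2+1\big).$$
The second formula shows that there are only $O(T)$ linked values. Since 3 never divides $y^2+1$, the exponent of 3 in $a(\nu)$ is $T-w(\nu)$. So $a(\nu)$ determines $w(\nu)$, and Lemma IV.3 gives
$$Z(\mathcal X(F,T))\ge\big|\{a(\nu):\nu\in\Pi_T\}\big|-O(T).\tag{7}$$

*Step 3: counting distinct products.* Call a nonzero block $b$ *good* if, for $y=\lambda(b)$, the number $y^2+1$ has a prime factor greater than $2y$. This prime divides no $y'^2+1$ with $1\le y'<y$, because it does not divide $(y-y')(y+y')$. The numbers $\lambda(b)^2+1$, with $b$ good, are therefore multiplicatively independent. Hence distinct multisets of good blocks have distinct values $a(\nu)$.

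By Lemma IV.4 and (2), there is an $n_0$ such that, for every $n\ge n_0$, at least $\gamma\rho^n$ blocks of length $n$ are good, where $\gamma=\rho^{-2\ell}/3$. Put $\kappa=\lfloor\sqrt{\gamma T}/2\rfloor$. For large $T$, the number of compositions of $T$ into $\kappa$ parts, each at least $n_0$, is
$$\binom{T-\kappa n_0+\kappa-1}{\kappa-1}\ge\Big(\frac T{2\kappa}\Big)^{\kappa-1}.$$
Each composition is the sequence of lengths of at least $\gamma^\kappa\rho^T$ sequences of good blocks. A multiset arises from at most $\kappa!\le\kappa^{\kappa-1}$ sequences. So the number of distinct values $a(\nu)$ is at least
$$\gamma\rho^T\Big(\frac{\gamma T}{2\kappa^2}\Big)^{\kappa-1}\ge\gamma\,2^{\kappa-1}\rho^T .$$
Together with (7), this proves (c). ∎

By (4) and Theorem IV.5, for every $\ell\ge2$ there is a fixed $F$ with
$$Z(\mathcal X(F,T))=\rho_\ell^T\,e^{\Theta(\sqrt T)} .$$
In view of Remark II.1, the size bound $\rho_\ell^Te^{O(\sqrt T)}$ of (3) can be improved, in general, at most in the constant multiplying $\sqrt T$. For $\ell=2$, part (a) shows that the constant $\pi\sqrt{2/3}$ is also sharp.

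## V. Counting Periodic Sequences

Although $\zeta_{\mathcal X(F,T)}$ may have exponentially many zeros and poles, its coefficients do not require an exponentially long sum when $F$ is fixed. We use the device of lifting matrices to tensor or symmetric powers, familiar from work on the joint spectral radius [4].

Let $F\subseteq\Sigma^\ell$, so that $M_0=M(\emptyset)$ and $M_1=M(F)$. For $1\le j\le\min(m,s)$, put
$$D_{m,j}=\Lambda^jM_0\otimes\operatorname{Sym}^{m-j}M_0\ -\ \Lambda^jM_1\otimes\operatorname{Sym}^{m-j}M_1,$$
where $\Lambda^j$ and $\operatorname{Sym}^j$ denote exterior and symmetric powers. These matrices do not depend on $T$.

**Theorem V.1.** *If $d=\gcd(n,T)$ and $m=n/d$, then*
$$|P_n(\mathcal X(F,T))|=q^n+\sum_{j=1}^{\min(m,s)}(-1)^j\,j\,\operatorname{tr}(D_{m,j}^{\,d}).$$
*For fixed $\Sigma$ and $F$, the first $n$ Taylor coefficients of $\zeta_{\mathcal X(F,T)}$ can be computed in time polynomial in $n$ and $\log T$.*

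*Proof:* For a matrix $B$ of order $s$,
$$\det(I-tB)=\sum_j(-t)^j\operatorname{tr}\Lambda^jB,\qquad \det(I-tB)^{-1}=\sum_jt^j\operatorname{tr}\operatorname{Sym}^jB .$$
Taking the logarithmic derivative in (1) therefore gives
$$\operatorname{tr}(B^m)=\sum_{j=1}^{\min(m,s)}(-1)^{j-1}j\,\operatorname{tr}\big(\Lambda^jB\otimes\operatorname{Sym}^{m-j}B\big).\tag{8}$$
In standard form, $M_z$ is a cyclic rearrangement of the product $B_z=M_{z_0}\cdots M_{z_{d-1}}$. Hence $\tau(z^m)=\operatorname{tr}(B_z^m)$. Exterior, symmetric and tensor powers respect matrix products, so
$$D_{m,j}^{\,d}=\sum_{z\in\{0,1\}^d}(-1)^{w(z)}\,\Lambda^jB_z\otimes\operatorname{Sym}^{m-j}B_z .$$
The formula follows from this identity, (8) and Lemma III.1.

The order of $D_{m,j}$ is $\binom sj\binom{m-j+s-1}{s-1}\le2^sm^{s-1}$. For fixed $F$, its entries are integers of $O(m)$ bits. They are found in polynomial time by expanding products of linear forms in $s$ variables. As $d,m\le n$, each trace takes time polynomial in $n$, and $T$ enters only through $\gcd(n,T)$. Finally, the Taylor coefficients satisfy $\zeta_0=1$ and $n\zeta_n=\sum_{i=1}^n|P_i|\,\zeta_{n-i}$. ∎

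The degree of this polynomial bound depends on $F$. Our last result shows that, for $\ell\ge3$, a polynomial bound uniform in $\Sigma$ and $F$ would put all of #P in polynomial time. The reduction uses Valiant's interpolation method [18].

**Theorem V.2.** *Fix $\ell$. Consider the problem of computing $|P_n(\mathcal X(F,T))|$, given lists of $\Sigma$ and $F\subseteq\Sigma^\ell$, and given $n$ and $T$ in unary. It is solvable in polynomial time if $\ell=2$. It is #P-hard under polynomial-time Turing reductions if $\ell\ge3$.*

*Proof:* Let $g_m(x)=\sum_b(-1)^{w(b)}a(b)^mx^{|b|}$, the sum being over all blocks. A split word $z$ is specified by the block of $z^\infty$ covering position 0, the place of that position within the block, and the sequence of the remaining blocks in one period. Lemma III.3 thus gives
$$\sum_{z\in\{0,1\}^d\text{ split}}(-1)^{w(z)}\tau(z^m)=[x^d]\,\frac{x\,g_m'(x)}{1-g_m(x)} .\tag{9}$$

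If $\ell=2$, then $s\le q+1$, and there is one block of each length, with $a(b)=\operatorname{tr}(M_b)$. So (9) can be evaluated in polynomial time. The only linked word of length $d$ is $1^d$, for which $\tau(1^{dm})=\operatorname{tr}(M_1^n)$. Lemma III.1 then gives $|P_n|$.

Let $\ell\ge3$. Counting the independent sets of a graph is the same as counting the solutions of a monotone 2-CNF formula, and is #P-hard [18]. Given a graph with vertices $1,\ldots,v$, put $N=2v+\ell$ and $U=\{0,\ldots,2v\}$. Form the sum of the rules $\mathrm{Path}(N,U\setminus Y)$, where $Y$ runs through the following list:

* $\{2i-1\}$, once for each vertex $i$;
* $\{2i\}$, $v+1$ times for each $0\le i\le v$;
* $\{2i-1,2j-1\}$, $v+1$ times for each edge $ij$.

Let $J$ be the length of the list. The alphabet has size $q=JN$, so $F$ can be written down in polynomial time.

A block $b$ of length $N$ has its support in $U$. By (6) and Lemma IV.1, $a(b)$ is the number of listed sets on which $b$ vanishes. Thus $a(b)\le v$ iff $b$ is 1 at every even position of $U$ and the vertex set $\{i:b_{2i-1}=0\}$ is independent. In that case, $a(b)$ is the size of this set, and $w(b)=2v+1-a(b)$. Since $\ell\ge3$, isolated 0's may occur inside a block, so every independent set arises from exactly one such block. Put
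$$\eta_j=\sum_{|b|=N,\ a(b)=j}(-1)^{w(b)} .$$
The number of independent sets is then $1+\sum_{j=1}^v|\eta_j|$.

It remains to recover the $\eta_j$ from counts of periodic sequences. Linked words have $\tau=0$ for this rule. Lemma III.1 and (9) therefore give
$$1-g_m(x)=\exp\Big(-\sum_{d\ge1}\frac{q^{dm}-|P_{dm}(\mathcal X(F,d))|}{d}\,x^d\Big).$$
Hence the counts with $d\le N$ and $m\le J$ determine, in polynomial time, the numbers
$$[x^N]\,g_m(x)=\sum_{j=1}^J\eta_j\,j^m\qquad(1\le m\le J).$$
This is a nonsingular Vandermonde system for the $\eta_j$, and it can be solved in polynomial time. ∎
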